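# Optimal Private Convex Optimization Needs Unboundedly Many Optimizer Calls

Claude

*Autonomous unpublished manuscript*

***Abstract*—The easiest way to deploy differentially private convex optimization is to perturb the objective, run an existing optimizer, and add noise to its answer. For sufficiently smooth generalized linear losses, one such call achieves the optimal excess risk. We prove that for general Lipschitz convex losses no constant number of calls does. This holds even if the perturbations are arbitrary convex functions, chosen adaptively and kept secret, and only the final model has to be private.**

For every fixed number of calls, the excess risk is polynomially larger than optimal. When the sample size $n$ and the dimension are polynomially related, reaching the optimal rate takes $\tilde\Omega(\sqrt{\log\log n})$ calls, while $O(\log\log n)$ suffice. The lower bound already applies to generalized linear losses just outside the smoothness range that objective perturbation handles.

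## I. Introduction

Differential privacy (DP) [2] is the standard protection for models trained on sensitive records. For convex empirical risk minimization (ERM), its cost in accuracy is understood. Take $n$ samples, $L$-Lipschitz losses, and models in a $p$-dimensional ball of radius $B$. Up to logarithmic factors, the optimal excess risk under $(\epsilon,\delta)$-DP is $LB\alpha$ [5], where

$$\alpha=\frac{\sqrt p}{n\epsilon}.$$

An organization that already has a good optimizer would like to reach this accuracy without modifying it. We study how many times that optimizer must be run.

### A. Off-the-Shelf Optimizers and Their Limits

Objective perturbation [3], [4] adds a quadratic term and a random linear term to the empirical risk, and releases the minimizer. Iyengar, Near, Song, Thakkar, Thakurta and Wang [1] made it practical with Approximate Minima Perturbation (AMP). AMP makes one call to any optimizer that can reach a small gradient norm, and then adds noise to the answer.

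For $\beta$-smooth generalized linear losses, this approach is optimal as long as privacy demands no more regularization than accuracy can afford. That is the case when $\beta=O(\sqrt p\,L/B)$. It fails for the hinge loss and the absolute loss. For such losses, optimal black-box methods solve a growing sequence of regularized problems and privatize every intermediate solution [7].

This leaves a large design space. An algorithm could use other noise distributions, random regularizers or random constraints. It could also call the optimizer a few times in secret, inspect the non-private answers, and tailor its last perturbation to the data. We ask whether any such design is optimal for all convex losses with a bounded number of calls, and we show that none is.

### B. Our Approach: Clipping Networks

The difficulty is that privacy constrains only the final output, while a single call already solves the non-private problem. A lower bound therefore cannot rest on hiding the minimizer.

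**Every algorithm reduces to a scalar computation:** On a random robust regression problem, we show that any $k$-call algorithm treats all residuals in the same way. Each residual is distributed like the output of a network that applies $O(k)$ clipping operations to Gaussian inputs.

**Privacy and accuracy conflict at many scales:** To this network, one sample with unusually small noise looks exactly like many samples with ordinary noise. Accuracy forces the output to be small on such inputs, and privacy forbids it from being too small. Together they force the network to produce many widely separated orders of magnitude. An algebraic argument shows that a small network cannot do so.

### C. Main Contributions

- We prove that in high dimension every $k$-call algorithm misses the optimal excess risk by a polynomial factor, with exponent $2^{-O(k^2\log^2 2k)}$ (Theorem 1). The optimizer may be accurate to any fixed inverse polynomial.
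- We deduce that the number of calls needed for the optimal rate is $(\log\log n)^{\Theta(1)}$ (Corollary 1).
- We show that the smoothness requirement of objective perturbation is inherent to every method with boundedly many calls. The lower bound holds for generalized linear losses with $\beta=p^{1/2+\nu}L/B$, for any fixed $\nu>0$.

## II. Related Work

Output perturbation and objective perturbation for ERM are developed in [3], and the Gaussian and constrained version of the latter in [4]. Inexact solutions are handled in [1], [8], [10]. Redberg et al. [6] repair and sharpen the privacy analysis for generalized linear losses, and Cortild and Cartis [9] use random quadratic perturbations. All of these methods solve a single perturbed problem.

The closest positive result is the phased algorithm of Feldman, Koren and Talwar [7], which solves $O(\log n)$ regularized problems on disjoint parts of the data. Variants allow arbitrary solvers [11] and cheap verification [12]. Our Theorem 2 is a routine retuning of this method, run on the full dataset. We include it only to show how close the lower bound is to the truth.

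The closest lower bounds are those of Menart and Nikolov [13], who count per-sample gradient evaluations. Their bound for nonsmooth losses assumes that the oracle's messages are themselves private. Their bound for smooth losses drops that assumption, but does not restrict algorithms whose calls read the whole dataset. Steinke and Steinke [14] give query lower bounds for privatizing an arbitrary black-box statistic, where no convex structure is available.

Our proof borrows two ideas from outside privacy. The first is Gaussian conditioning [15], [16]. It has been used to reduce first-order methods to scalar recursions [17], and scalar descriptions of a single regularized estimator are also known [18]. We need a finite-dimensional reduction for adaptive sequences of arbitrary convex programs. The second is the counting method behind lower bounds for polynomial evaluation [19], in particular Strassen's use of rapidly growing numbers to exclude small integer relations [20].

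## III. Preliminaries

Let $\mathcal C\subset\mathbb R^p$ be the Euclidean ball of radius $B$ about the origin. A sample $d$ specifies a convex loss $\ell(\cdot\,;d):\mathbb R^p\to\mathbb R$ that is $L$-Lipschitz on $\mathcal C$, and all such losses are allowed. For $D=(d_1,\dots,d_n)$, let $\mathcal L(\theta;D)=\frac1n\sum_i\ell(\theta;d_i)$. The *excess risk* of a random model $\theta_{out}\in\mathcal C$ is $\mathbb E\,\mathcal L(\theta_{out};D)-\min_{\mathcal C}\mathcal L(\cdot\,;D)$.

A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. A loss is *generalized linear* if it depends on $\theta$ through one inner product. All maps are assumed measurable.

**Definition III.1** (Differential privacy). *A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal M(D)\in E)\le e^\epsilon\Pr(\mathcal M(D')\in E)+\delta$ for all events $E$ and all $D,D'$ that differ in one sample.*

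**Definition III.2** (Optimizer). *A perturbation is a closed convex function $R:\mathbb R^p\to\mathbb R\cup\{\infty\}$ whose domain is a nonempty subset of $\mathcal C$. A $\gamma$-optimizer is a possibly randomized procedure that, given $D$ and $R$, returns a point where $\mathcal L(\cdot\,;D)+R$ has a subgradient of norm at most $\gamma$.*

**Definition III.3** ($k$-call algorithm). *A $k$-call algorithm accesses $D$ only through an optimizer. It submits perturbations $R_1,\dots,R_k$ and then outputs $\theta_{out}\in\mathcal C$. Each of these may depend arbitrarily on its random coins and the earlier answers. Privacy is required only of $\theta_{out}$.*

Output perturbation, objective perturbation and AMP over $\mathcal C$ are all 1-call algorithms.

**Definition III.4** (Clipping network). *Let $\mathrm{clip}_G$ be the projection onto $[-G,G]$. A clipping network with $K$ units and $q$ inputs has weights $a_i\in\mathbb R^q$ and $a_{il}\in\mathbb R$. On input $z\in\mathbb R^q$ and level $G>0$, it computes*

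$$v_i=\mathrm{clip}_G\Big(\langle a_i,z\rangle+\sum_{l<i}a_{il}v_l\Big)\quad(i\le K),\qquad \mathsf{net}(z,G)=\langle a_{K+1},z\rangle+\sum_{l\le K}a_{K+1,l}\,v_l .$$

Every clipping network satisfies

$$\mathsf{net}(z,G)=G\cdot\mathsf{net}(z/G,1).\tag{1}$$

**Lemma III.1** (Standard facts).

1. *If $\mathcal M$ is $(\epsilon,\delta)$-DP and $D,D'$ differ in $t\le1/\epsilon$ samples, then $\Pr(\mathcal M(D)\in E)\le e\Pr(\mathcal M(D')\in E)+et\delta$ [21].*
2. *For $M\le p$, the singular values of an $M\times p$ standard Gaussian matrix are within $\sqrt M+u$ of $\sqrt p$, except with probability $2e^{-u^2/2}$. A standard Gaussian vector in $\mathbb R^M$ has norm at most $\sqrt M+u$, except with probability $e^{-u^2/2}$ [22].*
3. *If $Z$ is standard Gaussian and $\phi$ is locally Lipschitz, then $\mathrm{Var}\,\phi(Z)\le\mathbb E\|\nabla\phi(Z)\|^2$ [23].*
4. *For a class of sets of VC dimension $v$ and $m$ independent samples, the expected maximum difference between empirical and true probabilities is $O(\sqrt{v/m})$ [23]. Unions of $i$ intersections of $j$ halfspaces in $\mathbb R^q$ have VC dimension $(qij)^{O(1)}$ [24].*

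We write $\Pi_S$ and $\Pi_S^\perp$ for the projections onto a subspace $S$ and its orthogonal complement.

**Lemma III.2** (Gaussian conditioning [15], [16]). *Let $X$ be a standard Gaussian matrix. Suppose products $X^Tv$ and $X\vartheta$ are revealed one at a time, each vector being determined by earlier products and independent randomness. Let $S$ and $U$ be the spans of the vectors $v$ and $\vartheta$ used so far. Conditioned on the history, $X$ is distributed as*

$$\bar X+\Pi_S^\perp Z\,\Pi_U^\perp,\qquad \bar X=\Pi_SX+\Pi_S^\perp X\,\Pi_U ,$$

*where $\bar X$ is determined by the history and $Z$ is a fresh standard Gaussian matrix.*

Indeed, given the past, each product is a fixed linear function of $X$, and conditioning on it leaves the orthogonal component of $X$ unchanged.

## IV. The Number of Optimizer Calls

We first state and prove the lower bound, and then compare it with an upper bound.

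**Theorem 1** (Lower bound). *There is an absolute constant $C$ with the following property. Let $k,c\ge1$ be integers and put $\Phi=C(ck)^2\log_2^2(2ck)$. Suppose that $0<\epsilon\le1$, $\delta\le1/n$, $\gamma\ge L\alpha/p^c$, and*

$$2^{2^{2\Phi}}\le N\le\min\{1/\alpha,\ p^{1/40}\}.$$

*Then there is a $\gamma$-optimizer such that every $k$-call algorithm that is $(\epsilon,\delta)$-DP when run with it has, on some dataset, excess risk at least*

$$LB\alpha\cdot N^{2^{-\Phi}}.$$

*If $n\epsilon\ge Np$, this remains true when every loss must be $(2N^2\sqrt p\,L/B)$-smooth and equal to a generalized linear loss plus a fixed ridge term.*

*Proof Idea.* The hard objective is a Huber regression with Gaussian features, whose rows have widely different weights $G$. Lemma IV.1 shows that the residual of a row of weight $G$ is distributed like $\mathsf{net}(z,G)$ for Gaussian $z$, with the same network for every $G$.

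Accuracy makes the residuals of heavy rows small (Lemma IV.2). A row of weight one can belong to about $1/\epsilon$ samples, so privacy prevents its residual from concentrating near zero (Lemma IV.3). By (1), both facts concern the single function $\mathsf{net}(\tau z,1)$ with $\tau=1/G$. They trap it between two powers of $\tau$, each larger than the first power. Lemma IV.4 shows that a small network cannot stay in this range at many widely separated scales. □

*Proof.* Let $t=\lfloor1/\epsilon\rfloor$. By rescaling, assume $B=1$ and $L=4\sqrt p/t$. Then

$$4p\le nL\alpha\le8p,\qquad n\gamma\ge4p^{1-c}.\tag{2}$$

**Parameters:** Set

$$T=5c+30,\quad K=kT,\quad q=K+2,\quad W=\lceil10q^2\log_2q\rceil,\quad b=6q+15 .$$

Define the levels $G_0=1$ and $G_l=N^{b^{\,l-W-1}}$ for $1\le l\le W$, and let $H=G_1^{1/4}$. Choose $C$ so that $\Phi\ge W\log_2b+3$. Then

$$H\ge N^{2\cdot2^{-\Phi}}\ge2^{2^{\Phi}},$$

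while $k,K,q,W\le\Phi\le\log_2\log_2N$. We take $C$ large enough for the elementary comparisons between these quantities used below.

Since $H/8\ge\sqrt H\ge N^{2^{-\Phi}}$, it suffices to rule out a private $k$-call algorithm with excess risk at most $L\alpha H/8$ on every dataset. Suppose that one exists.

**The optimizer:** Algorithm 1 solves the problem exactly and then introduces a tiny random error. It depends on $D$ only through the total loss.

> **Algorithm 1: The optimizer**
>
> **Input:** total loss $F=n\mathcal L(\cdot\,;D)$ and perturbation $R$.
> 1. Let $\theta^*$ be the minimizer of $F+nR$ of least norm. If $F$ is not $p^2$-smooth, return $\theta^*$.
> 2. Draw $\xi\sim\mathcal N(0,\sigma^2I_p)$ with $\sigma=p^{-c-2}$. Reset $\xi$ to $0$ if $\|\xi\|>2\sigma\sqrt p$.
> 3. Form the *report* $x=\theta^*-\nabla F(\theta^*)+\xi$.
> 4. Return $\theta=\arg\min_{\theta'}\big\{nR(\theta')+\frac12\|\theta'-x\|^2\big\}$.

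The map in Step 4 is 1-Lipschitz in $x$ and returns $\theta^*$ when $\xi=0$. Hence $\|\theta-\theta^*\|\le\|\xi\|$. The vector $\nabla F(\theta)+x-\theta$ is a subgradient of $F+nR$ at $\theta$, and its norm is at most $(p^2+2)\|\xi\|\le4p^{1-c}$. By (2), Algorithm 1 is a $\gamma$-optimizer.

**The hard objective:** Let $M$ be the largest multiple of $W+1$ that is at most $p/16$. Let $A\in\mathbb R^{M\times p}$ and $y\in\mathbb R^M$ have independent standard Gaussian entries. Give each row $j$ a level $g_j\in\{G_0,\dots,G_W\}$, using all levels equally often. With $\eta=N^{-2}$, define the Huber function and the total loss

$$h_G(r)=\max_{|u|\le G}\Big(ur-\frac\eta2u^2\Big),\qquad F(\theta)=\frac p2\|\theta\|^2+\sum_{j=1}^Mh_{g_j}\big(\langle A_j,\theta\rangle-y_j\big).$$

Write $F_j$ for the $j$-th summand. Let $\mathcal E_0$ be the event $\|A\|\le2\sqrt p$. Let $\mathcal E\subset\mathcal E_0$ be the event that, in addition, all $M$ singular values of $A$ are at least $\sqrt p/2$ and $\|y\|\le\sqrt p/2$. By Lemma III.1,

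$$\Pr(\mathcal E^c)\le3e^{-p/32}\le N^{-2}.$$

On $\mathcal E_0$, the functions $F$ and $F-F_j$ are $p^2$-smooth, and they are $pN$-Lipschitz on $\mathcal C$. Since $n\ge N\sqrt p\,t$, the following datasets then have $L$-Lipschitz losses and total loss $F$:

- $D$ consists of $n$ copies of $F/n$.
- For a row $j$ of level $G_0$, the dataset $D_j$ consists of $t$ copies of $F_j/t$ and $n-t$ copies of $(F-F_j)/(n-t)$.

For the last claim of the theorem, one dataset serves as $D$ and as every $D_j$. Split each $F_j$ equally among $t\lceil g_j\rceil$ samples, pad with zero losses, and add $\frac p{2n}\|\theta\|^2$ to all $n$ losses. This is possible when $n\epsilon\ge Np$. On $\mathcal E_0$, each loss is $L$-Lipschitz on $\mathcal C$ and $(2N^2\sqrt p\,L)$-smooth.

The *real run* is the execution of the algorithm on $F$, with Steps 2–4 of Algorithm 1 applied whether or not $\mathcal E_0$ holds. On $\mathcal E_0$, it is the execution on any of the datasets above. Its residuals are

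$$r_j=\langle A_j,\theta_{out}\rangle-y_j .$$

Both $F$ and $\mathcal E$ are invariant under permutations of rows of equal level. In particular, the distribution of $r_j$ depends only on $g_j$.

**Lemma IV.1** (Simulation). *There is a random clipping network with $K$ units and $q$ inputs such that, for an independent $z\sim\mathcal N(0,I_q)$, every row $j$ and every $s\ge0$,*

$$\big|\Pr(|r_j|\le s)-\Pr(|\mathsf{net}(z,g_j)|\le s)\big|\le 2/N .$$

*Proof.* Select $m_0=\lceil N^3\rceil$ rows of each level. Number them $1,\dots,m$, where $m\le N^4$, and let $X$ be the matrix they form and $y'$ their labels. Write

$$F(\theta)=F_{rest}(\theta)+f(X\theta),\qquad f(w)=\sum_{j\le m}h_{g_j}(w_j-y_j).$$

The conjugate $f^*(u)$ equals $\langle y',u\rangle+\frac\eta2\|u\|^2$ on the box $\prod_{j\le m}[-g_j,g_j]$, and is infinite outside it.

For a perturbation $R$, let $V=F_{rest}+nR$. This function is $p$-strongly convex with domain in $\mathcal C$. Hence $\Psi=\nabla V^*$ is monotone, is $(1/p)$-Lipschitz, and takes values in $\mathcal C$. Put $u^*=\nabla f(X\theta^*)$. The optimality conditions give $\theta^*=\Psi(-X^Tu^*)$, and they show that $u^*$ minimizes the $\eta$-strongly convex dual objective

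$$J(u)=V^*(-X^Tu)+f^*(u).$$

We define a *simulated run* that touches $X$ only through matrix–vector products. Its history $\mathcal H$ initially contains the unselected rows, all labels, and the algorithm's coins. Every revealed product and every fresh random draw is added to $\mathcal H$. Each call is answered as follows.

> **Algorithm 2: A simulated call**
> 1. Set $v=0$. Repeat Steps 2–4 $T$ times.
> 2. Set $v^-=v$ and $\vartheta=\Psi(-X^Tv^-)$. Reveal $X\vartheta$.
> 3. Let $v$ minimize $u\mapsto\mathbb E[J(u)\mid\mathcal H]$.
> 4. Reveal $X^Tv$.
> 5. Put $\tilde\theta=\Psi(-X^Tv)$ and $\tilde\mu=\tilde\theta-\nabla F_{rest}(\tilde\theta)-X^Tv$. Draw a report from $\mathcal N(\tilde\mu,\sigma^2I_p)$, and apply Step 4 of Algorithm 1 to it.

After the last call, reveal $X\theta_{out}$. Each multiplied vector is determined by the history at that time, so Lemma III.2 applies throughout.

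Consider one execution of Step 3, with $\mathcal H$ the history at that moment. Put

$$w=X\Psi(-X^Tv),\qquad\bar w=\mathbb E[w\mid\mathcal H].$$

Since $\Psi$ is bounded, we can differentiate under the expectation. The optimality condition for $v$ is

$$\bar w\in\partial f^*(v).\tag{3}$$

*Part 1: the two runs agree with high probability.* Let $\Delta=v-v^-$. Then

$$w=X\vartheta+X\big[\Psi(-X^Tv^--X^T\Delta)-\vartheta\big].$$

The vectors $X\vartheta$, $X^Tv^-$, $\vartheta$ and $\Delta$ are determined by $\mathcal H$. Hold them fixed and view the second term as a function of $X$. Its $j$-th coordinate has local Lipschitz constant at most

$$\frac{\|X^T\Delta\|+\|X_j\|\,\|\Delta\|}p\le\frac{2\|X\|_F\|\Delta\|}p .$$

Lemma III.2 and the third fact in Lemma III.1 give

$$\mathbb E\big[\|w-\bar w\|^2\mid\mathcal H\big]\le\frac{4m\|\Delta\|^2}{p^2}\,\mathbb E\big[\|X\|_F^2\mid\mathcal H\big].$$

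Apply Markov's inequality conditionally, and then average using $\mathbb E\|X\|_F^2=mp$. We get

$$\Pr\big(\|w-\bar w\|>\eta p^{-1/4}\|\Delta\|\big)\le\frac{4m^2}{\eta^2\sqrt p}\le4N^{-8}.\tag{4}$$

By (3), $\bar w-w\in\partial J(v)$. Strong convexity then gives $\|v-u^*\|\le\|w-\bar w\|/\eta$. Outside the event in (4), this is at most $p^{-1/4}(\|v-u^*\|+\|v^--u^*\|)$, and so

$$\|v-u^*\|\le p^{-1/5}\|v^--u^*\| .$$

Initially the distance is $\|u^*\|\le N\sqrt m\le p$. If none of the $T$ repetitions fails, the call ends with $\|v-u^*\|\le p^{1-T/5}$.

Ignoring the reset of $\xi$, the real report is Gaussian with mean $\mu=\theta^*-\nabla F_{rest}(\theta^*)-X^Tu^*$. On $\mathcal E_0$, we have $\|X\|\le2\sqrt p$ and $F_{rest}$ is $p^2$-smooth. Therefore

$$\|\tilde\mu-\mu\|\le\Big(\frac{2(1+p^2)}{\sqrt p}+2\sqrt p\Big)\|v-u^*\|\le p^{3-T/5}=\frac\sigma p .$$

The two Gaussian reports are thus within $1/p$ in total variation.

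Give both runs the same $A$, $y$ and coins, and couple their reports maximally, one call at a time. While the reports agree, the runs submit the same perturbations. Their outputs therefore differ with probability at most

$$\Pr(\mathcal E_0^c)+4KN^{-8}+k/p+ke^{-p/2}\le1/N,\tag{5}$$

where the last term on the left accounts for resetting $\xi$.

*Part 2: the simulated run computes a clipping network.* Let $v_1,\dots,v_K$ be the vectors produced by Step 3 over all calls. Let $\vartheta_1,\dots,\vartheta_K$ be those of Step 2, and let $\vartheta_{K+1}=\theta_{out}$. Let $S$ and $U$ denote the current spans in Lemma III.2.

When $X\vartheta_i$ is about to be revealed, draw an auxiliary $\zeta_i'\sim\mathcal N(0,I_m)$. If $\vartheta_i\in U$, set $\zeta_i=\zeta_i'$. Otherwise, let $e_i$ be the unit vector along $\Pi_U^\perp\vartheta_i$, and set

$$\zeta_i=\Pi_S^\perp Xe_i+\Pi_S\zeta_i' .$$

By Lemma III.2, $\zeta_i$ is standard Gaussian given the past. Hence $y',\zeta_1,\dots,\zeta_{K+1}$ are independent standard Gaussian vectors. By induction, just after $X\vartheta_i$ is revealed, both $XU$ and the column space of $\bar X$ lie in

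$$\mathcal S_i=\mathrm{span}\{\zeta_1,\dots,\zeta_i,v_1,\dots,v_{i-1}\}.$$

We now compute $\bar w$ for $v=v_i$. Write $X=\bar X+Z'$ with $Z'=\Pi_S^\perp Z\Pi_U^\perp$, and let $v'=\Pi_S^\perp v$. The contribution of $\bar X$ to $\bar w$ lies in $\mathcal S_i$. The vector $\Psi(-X^Tv)$ depends on $Z'$ only through the centered Gaussian vector $\omega=Z'^Tv'$. If $v'=0$, the contribution of $Z'$ is zero. Otherwise $\mathbb E[Z'\mid\mathcal H,\omega]=v'\omega^T/\|v'\|^2$, and the contribution is $-\lambda v'$ with

$$\lambda=-\frac{\mathbb E\big[\langle\omega,\ \Psi(-\bar X^Tv-\omega)-\Psi(-\bar X^Tv)\rangle\mid\mathcal H\big]}{\|v'\|^2}\ge0 .$$

The sign follows from the monotonicity of $\Psi$. Since $v-v'\in\mathcal S_i$, in both cases $\bar w=x_i-\lambda v_i$ for some $x_i\in\mathcal S_i$ and $\lambda\ge0$.

Condition (3) now says that $x_i-y'-(\lambda+\eta)v_i$ is normal to the box at $v_i$. Equivalently,

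$$v_{i,j}=\mathrm{clip}_{g_j}\Big(\frac{x_{i,j}-y_j}{\lambda+\eta}\Big)\qquad(j\le m).$$

Finally, $X\theta_{out}\in\mathcal S_{K+1}$. Put $z_j=(y_j,\zeta_{1,j},\dots,\zeta_{K+1,j})$. These are independent standard Gaussian vectors in $\mathbb R^q$. We have shown that there is one network for which the simulated residual of every row $j\le m$ equals $\mathsf{net}(z_j,g_j)$.

*Part 3: decoupling the network from its inputs.* The weights of this network depend on the $z_j$, so we need a bound that is uniform over networks. For any network, $G$ and $s$, the set $\{z:|\mathsf{net}(z,G)|\le s\}$ is a union of at most $3^K$ polyhedra, one per clipping pattern. Each is defined by at most $2K+2$ inequalities. These sets therefore have VC dimension $2^{O(K)}=(\log N)^{O(1)}$.

By Lemma III.1, on the $m_0\ge N^3$ selected rows of one level, their empirical and Gaussian probabilities differ uniformly by at most $1/N$ in expectation. By symmetry, $\Pr(|r_j|\le s)$ is the expected fraction of selected rows of level $g_j$ whose real residual has absolute value at most $s$. Combining this with (5) proves the lemma. □

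**Lemma IV.2** (Accuracy). *For $1\le l\le W$,*

$$\Pr\big(|\mathsf{net}(z,G_l)|>G_l^{-1/2}\big)\le 67(W+1)/H .$$

*Proof.* On $\mathcal E$, the system $A\theta=y$ has a solution in $\mathcal C$, so $\min_{\mathcal C}F\le p/2$. By (2) and the assumed accuracy on $D$,

$$\mathbb E[\mathbf 1_{\mathcal E}F(\theta_{out})]\le Hp+p/2 .$$

For $G\le N$ we have $h_G(r)\ge G|r|-\frac12$. Hence $\mathbb E[\mathbf 1_{\mathcal E}\sum_jg_j|r_j|]\le2Hp$.

Each level has at least $p/(32(W+1))$ rows. By symmetry, a row $j$ of level $G_l$ satisfies $\mathbb E[\mathbf 1_{\mathcal E}G_l|r_j|]\le64(W+1)H$. Since $\sqrt{G_l}\ge H^2$, Markov's inequality gives

$$\Pr\big(|r_j|>G_l^{-1/2}\big)\le64(W+1)/H+1/N .$$

The claim follows from Lemma IV.1 and $N\ge H$. □

**Lemma IV.3** (Privacy). *For every $s\ge1/N$, we have $\Pr(|\mathsf{net}(z,1)|\le s)\le9s$.*

*Proof.* Take a row $j$ of level $G_0$. On $\mathcal E_0$, form $D_j'$ from $D_j$ by deleting the term $F_j/t$ from the $t$ samples that contain it. Neither $D_j'$ nor $\mathcal E_0$ involves $y_j$. Because $y_j$ has density at most $1/2$, the output $\theta'$ on $D_j'$ satisfies

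$$\Pr\big(\mathcal E_0,\ |\langle A_j,\theta'\rangle-y_j|\le s\big)\le s .$$

Also $t\delta\le1/(n\epsilon)\le1/N$. Apply the first fact in Lemma III.1 for each fixed $(A,y)$ in $\mathcal E_0$, and average. This gives

$$\Pr(|r_j|\le s)\le es+e/N+1/N .$$

Lemma IV.1 adds at most $2/N$, and the total is at most $9s$. □

Put $\tau_l=1/G_l$, so that $\tau_1\le1/64$ and $\tau_{l+1}=\tau_l^{\,b}$. By (1) and Lemma IV.2,

$$\Pr\big(|\mathsf{net}(\tau_lz,1)|>\tau_l^{3/2}\big)\le67(W+1)/H .$$

The density of $\tau_lz$ is at most $\tau_l^{-q}$ times that of $z$, and $z$ is independent of the network. Since $\tau_l^{q+1}\ge1/N$, Lemma IV.3 gives

$$\Pr\big(|\mathsf{net}(\tau_lz,1)|\le\tau_l^{q+1}\big)\le\tau_l^{-q}\cdot9\tau_l^{q+1}\le9/H .$$

Summed over $l$, these probabilities are less than one. So there are a fixed network and a fixed $z$ with

$$\tau_l^{q+1}<|\mathsf{net}(\tau_lz,1)|\le\tau_l^{3/2}\qquad\text{for all }1\le l\le W.\tag{6}$$

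**Lemma IV.4** (Few scales). *No clipping network with $K$ units satisfies (6), for any $z$.*

*Proof.* Suppose that one does. Regard the numbers $\langle a_i,z\rangle$ and $a_{il}$ as the values of $(K+1)(K+2)/2\le q^2$ formal variables. Call a polynomial in these variables *small* if it has degree at most $q$ and integer coefficients whose absolute values sum to at most $2^K$. Absolute values of polynomials below refer to their values at the given numbers.

*Each scale gives a ratio of small polynomials.* Fix $l$ and write $\tau=\tau_l$. On input $\tau z$ and level $1$, each unit equals either $\pm1$ or its own argument. By induction, unit $i$ equals $P\tau+Q$ for integer polynomials $P,Q$ of degree at most $i$, whose coefficients together have absolute sum at most $2^{i-1}$. So the output equals $P\tau+Q$ with $P$ and $Q$ small. There are two cases.

- If $|P|\ge2\sqrt\tau$, then (6) gives $|\tau+Q/P|\le\tau/2$. Hence $\tau/2\le|Q/P|\le3\tau/2$.
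- If $|P|<2\sqrt\tau$, then (6) gives $|Q|\le3\tau^{3/2}$. Hence $\tau^{q+1}/2\le\max\{|P|,|Q|\}\le2\sqrt\tau$.

In either case there are small polynomials $\phi_l,\psi_l$, with $\psi_l$ nonzero at the given numbers, whose ratio $\rho_l=\phi_l/\psi_l$ satisfies

$$\tau_l^{q+2}\le|\rho_l|\le\tau_l^{1/3}.$$

*These ratios satisfy no small relation.* We have $|\rho_1|\le1/3$. For $l\ge2$, we have $\prod_{i<l}\tau_i\ge\tau_{l-1}^2$ and $b/3=2q+5$. Therefore

$$|\rho_l|\le\tau_{l-1}^{2q+5}\le\frac13\prod_{i<l}|\rho_i| .$$

For $I\subseteq[W]$, let $\rho_I=\prod_{l\in I}\rho_l$. If $I\ne I'$, consider the largest index at which they differ. The last inequality shows that $|\rho_I|$ and $|\rho_{I'}|$ differ by a factor of at least $3$. So no nontrivial combination of the $\rho_I$ with coefficients in $\{-1,0,1\}$ vanishes, because its largest term dominates the rest.

*Counting forces a relation.* For each family $\mathcal I$ of subsets of $[W]$, form the polynomial

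$$\sum_{I\in\mathcal I}\ \prod_{l\in I}\phi_l\prod_{l\notin I}\psi_l .$$

Its value is $(\prod_l\psi_l)\sum_{I\in\mathcal I}\rho_I$. By the previous paragraph, these $2^{2^W}$ polynomials are distinct.

All of them have degree at most $Wq$, so they use a common set of at most $(Wq+1)^{q^2}$ monomials. Each coefficient is an integer of absolute value at most $2^{(K+1)W}$, and so takes at most $2^{qW}$ values. Since $q\ge37$, we have $Wq+1\le q^5$. It follows that

$$2^W\le qW\,(Wq+1)^{q^2}\le q^{5(q^2+1)} .$$

This contradicts $W\ge10q^2\log_2q$. □

Lemma IV.4 contradicts (6), which proves Theorem 1. □

We next record how many calls suffice. The proof is in Appendix A.

**Theorem 2** (Upper bound, adapted from [7]). *Let $0<\epsilon\le1$, $0<\delta<1$ and $\gamma\le L/n$. Suppose that $\bar\alpha=4\alpha\big(1+\sqrt{2\log(1/\delta)}\big)\le1/4$. For every $k\ge1$, there is a $k$-call algorithm that, with every $\gamma$-optimizer, is $(\epsilon,\delta)$-DP and has excess risk at most $17LB\,\bar\alpha^{\,1-2^{-k}}$.*

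The next statement uses the orders of $\delta$ and $\gamma$ chosen in the experiments of [1].

**Corollary 1.** *Fix $\nu>0$. Let $\epsilon\le1$, $n\epsilon\ge p^{1/2+\nu}$, $n\le p^{1/\nu}$, $\delta=1/n^2$ and $\gamma=L/n^2$. Let $k^*$ be the least $k$ such that some $k$-call algorithm, with every $\gamma$-optimizer, is $(\epsilon,\delta)$-DP and has excess risk at most $LB\alpha\log n$ on every dataset. As $n\to\infty$,*

$$\Omega\left(\frac{\sqrt{\log\log n}}{\log\log\log n}\right)\le k^*\le\lceil\log_2\log_2n\rceil .$$

*For each fixed $k$, the best excess risk that can be guaranteed is at least $LB\alpha\cdot n^{\Omega(1)}$.*

*Proof.* With $k=\lceil\log_2\log_2(1/\bar\alpha)\rceil$, Theorem 2 gives excess risk at most $34LB\bar\alpha=O(LB\alpha\sqrt{\log n})$.

For the lower bounds, apply Theorem 1 with $c=\lceil2/\nu\rceil$ and $N=p^{\min\{\nu,1/40\}}=n^{\Omega(1)}$. For fixed $k$, the factor $N^{2^{-\Phi}}$ is $n^{\Omega(1)}$. Whenever $2\Phi\le\log_2\log_2N$, that factor is at least $2^{\sqrt{\log_2N}}$, which eventually exceeds every fixed power of $\log n$. So $k=k^*$ must have $2\Phi>\log_2\log_2N$, which gives the stated bound. □

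**Remark (smoothness):** Suppose also that $n\epsilon\ge p^{1+\nu}$, and take $N=p^{\min\{\nu/3,\,1/40\}}$ in the last claim of Theorem 1. The lower bounds of Corollary 1 then hold for ridge-regularized Huber regression losses with $\beta\le p^{1/2+\nu}L/B$. One call is enough for generalized linear losses with $\beta=O(p^{1/2}L/B)$ [1], [4], [6]. Thus $1/2$ is the exponent at which a bounded number of calls stops being sufficient.

**Remark (population risk):** For general losses, the proof uses accuracy only on datasets of $n$ identical samples. The first claim of Theorem 1 therefore also holds for excess population risk.

## V. Conclusion

Perturbing the objective, running an optimizer and post-processing its answer cannot be optimal for all convex losses, even when this is repeated adaptively any fixed number of times. Without privacy, one call suffices. With privacy, the number of calls is $(\log\log n)^{\Theta(1)}$.

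We have not determined the exponent of $\log\log n$, which lies between $1/2$ and $1$. The square root arises because a network with $K$ units has about $K^2$ weights. Our constants are large, so the lower bound is an asymptotic statement. It covers every fixed inverse-polynomial tolerance, but not infinitely precise answers. It also assumes that each call uses the whole dataset with its losses unchanged. Algorithms that reweight, subsample or smooth individual losses fall outside this model.

## Appendix

### A. Omitted Proofs

*Proof of Theorem 2.* Put

$$\kappa=\bar\alpha^{-2^{-k}},\qquad \varrho_i=4^{-i}\kappa^{1-2^i},\qquad \Lambda_i=\frac{2^{i+1}\bar\alpha L}{B\varrho_i},\qquad \sigma_i=\frac{2^i\bar\alpha L}{\Lambda_i\sqrt p}.$$

Start from $x_0=0$. In call $i$, submit $\frac{\Lambda_i}2\|\theta-x_{i-1}\|^2$ restricted to $\mathcal C$, and let $x_i$ be the answer plus $\mathcal N(0,\sigma_i^2I_p)$ noise. Output the projection of $x_k$ onto $\mathcal C$.

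**Privacy:** Let $\theta_i$ be the exact minimizer in call $i$. By strong convexity, the answer is within $\gamma/\Lambda_i$ of $\theta_i$. For fixed $x_{i-1}$, changing one sample moves $\theta_i$ by at most $2L/(n\Lambda_i)$. So any two answers on neighboring datasets are within $\Delta_i=4L/(n\Lambda_i)$ of each other.

An adaptive composition of Gaussian mechanisms with $\sum_i\Delta_i^2/(2\sigma_i^2)\le\rho$ is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP [25]. Here we may take

$$\rho=\frac{\epsilon^2}{6\big(1+\sqrt{2\log(1/\delta)}\big)^2},$$

so the privacy parameter is at most $\epsilon/6+\epsilon/\sqrt3<\epsilon$.

**Accuracy:** Let $\theta_0$ minimize $\mathcal L(\cdot\,;D)$ on $\mathcal C$. We have $\mathbb E\|x_i-\theta_i\|^2\le B^2\varrho_i^2$ for all $i$. For $i=0$ this holds because $\varrho_0=1$. For $i\ge1$ it holds because $\gamma/\Lambda_i+\sigma_i\sqrt p\le B\varrho_i$.

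Comparing $\theta_i$ with $\theta_{i-1}$ in the $i$-th objective gives

$$\mathbb E\big[\mathcal L(\theta_i;D)-\mathcal L(\theta_{i-1};D)\big]\le\frac{\Lambda_i}2B^2\varrho_{i-1}^2=16\cdot2^{-i}LB\bar\alpha\kappa .$$

Passing from $\theta_k$ to the output costs at most $LB\varrho_k\le LB\bar\alpha\kappa$ in expectation. The total is at most $17LB\bar\alpha\kappa=17LB\,\bar\alpha^{\,1-2^{-k}}$. □
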